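# A SHORT PROOF OF VAN ES'S LIMIT THEOREM FOR LEAST SQUARES CROSS-VALIDATION BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

Van Es (1992) showed that the differences between the least squares cross-validation bandwidth and the minimizers of the integrated squared error and of its mean are asymptotically normal. His theorem covers compactly supported, piecewise $C^2$ densities, which may have jumps or kinks. The kernel is a symmetric, differentiable, compactly supported density for which the limit variances are finite. We give a short and complete proof. One weighted integral inequality locates the global minimizers at the right rate, so we need no preliminary consistency theorem, no second derivative of the cross-validation criterion and no chaining. The published variance for densities with jumps contains an incorrect factor, which we correct.

*Key words and phrases.* Kernel density estimation, cross-validation, nonsmooth densities, asymptotic normality.

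## 1. Introduction and results.

Suppose that $X,X_1,X_2,\dots$ are independent with density $f$ on the real line. For a function $G$ and $h>0$, write $G_h(x)=h^{-1}G(x/h)$. Let $\|\cdot\|$ denote the $L^2$ norm and $*$ convolution. The kernel estimator with kernel $K$ and bandwidth $h$ is

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

Its error is measured by $\mathrm{ISE}_n(h)=\|f_{nh}-f\|^2$ or by $\mathrm{MISE}_n(h)=E\,\mathrm{ISE}_n(h)$. The method of Rudemo (1982) and Bowman (1984) selects $h$ by minimizing

$$\mathrm{LS}_n(h)=\|f_{nh}\|^2-\frac{2}{n(n-1)}\sum_{i\ne k}K_h(X_i-X_k),$$

whose expectation is $\mathrm{MISE}_n(h)-\|f\|^2$.

Let $H_n$, $H_n^*$ and $h_n^*$ minimize $\mathrm{LS}_n$, $\mathrm{ISE}_n$ and $\mathrm{MISE}_n$ over all $h>0$. Under the conditions below, our proof shows that $h_n^*$ exists and is unique for large $n$, and that the two random minimizers exist with probability tending to 1. Any measurable choice of them is allowed, with arbitrary values when no minimizer exists.

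Stone (1984) proved the first-order optimality of $H_n$ for bounded densities. Hall and Marron (1987) found the limit laws of $H_n-H_n^*$ and $H_n-h_n^*$ for smooth densities, and van Es (1992) extended these to densities with jumps or kinks. Our purpose is to simplify the proof of van Es's theorem. We use his conditions and constants.

**CONDITION F.** The density $f$ vanishes outside a bounded interval and is twice continuously differentiable off a finite set $D$. At each point of $D$, the one-sided limits of $f$, $f'$ and $f''$ exist and are finite.

For $m=0,1$, put $\delta^{(m)}(d)=f^{(m)}(d+)-f^{(m)}(d-)$ and $\Delta^{(m)}=\sum_{d\in D}\delta^{(m)}(d)^2$. There are three cases, numbered by $j$, each with an exponent $p$:

$$\Delta^{(0)}>0\qquad(j=1,\ p=1),\tag{1.1}$$

$$\Delta^{(0)}=0<\Delta^{(1)}\qquad(j=2,\ p=3),\tag{1.2}$$

$$\Delta^{(0)}=\Delta^{(1)}=0\qquad(j=3,\ p=4).\tag{1.3}$$

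**CONDITION K.** The kernel $K$ is an even, differentiable probability density that vanishes outside $[-1,1]$, and $L(x)=K(x)+xK'(x)$ is square integrable.

The last requirement is implicit in van Es's statement. His definitions, made for bounded functions, are applied to $L$, and his limit variances contain $\|L\|^2$.

Put $M=L-K*L$. Let $\mathcal G$ be the class of even, square integrable functions that vanish outside $[-3,3]$.

**DEFINITION 1.1.** For $G\in\mathcal G$ and $m=0,1$, let

$$b^G(x,h)=G_h*f(x)-f(x)\int G,\qquad
b_m^G(t)=\begin{cases}\int_{-\infty}^t(t-u)^mG(u)\,du,&t<0,\\[2pt]-\int_t^\infty(t-u)^mG(u)\,du,&t\ge0.\end{cases}$$

Define the positive constants

$$\alpha_0=\|K\|^2,\quad\alpha_1=\Delta^{(0)}\|b_0^K\|^2,\quad\alpha_2=3\Delta^{(1)}\|b_1^K\|^2,\quad\alpha_3=\Big(\int u^2K(u)\,du\Big)^2\|f''\|^2,$$

where $\alpha_j$ is used only in case $j$. Finally, let $\sigma^2(G)=\|G\|^2\|f\|^2$ and

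$$\sigma_j^2(G)=\frac{\alpha_0}{\alpha_j}\int_0^\infty b_{j-1}^G(t)^2\,dt\sum_{d\in D}\delta^{(j-1)}(d)^2\big(f(d-)+f(d+)\big),\qquad j=1,2,$$

$$\sigma_3^2(G)=\frac{\alpha_0}{4\alpha_3}\Big(\int u^2G(u)\,du\Big)^2\operatorname{var}f''(X).$$

The following is Theorem 1.3 of van Es (1992), with one factor corrected (see Remark 1.4).

**THEOREM 1.2.** *Let Conditions F and K hold. In the cases (1.1), (1.2) and (1.3), in that order,*

$$n^{3/4}(H_n-H_n^*)\to_{\mathscr D}N\big(0,\ \alpha_0^{-1/2}\alpha_1^{-3/2}(2\sigma^2(L)+\sigma_1^2(L))\big),$$

$$n^{3/8}(H_n-H_n^*)\to_{\mathscr D}N\big(0,\ \tfrac14\alpha_0^{-5/4}\alpha_2^{-3/4}(2\sigma^2(L)+\sigma_2^2(L))\big),$$

$$n^{3/10}(H_n-H_n^*)\to_{\mathscr D}N\big(0,\ \tfrac4{25}\alpha_0^{-7/5}\alpha_3^{-3/5}(2\sigma^2(L)+\sigma_3^2(L))\big).$$

*The difference $H_n-h_n^*$ obeys these limit laws with $2\sigma^2(M)+\sigma_j^2(2M)$ in place of $2\sigma^2(L)+\sigma_j^2(L)$.*

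Since $h_n^*$ is of exact order $n^{-1/(p+1)}$ (Lemma 2.1), van Es's relative rates follow.

**COROLLARY 1.3.** *Under Conditions F and K, both $(H_n-H_n^*)/H_n^*$ and $(H_n-h_n^*)/h_n^*$ are $O_p(n^{-1/4})$ in case (1.1), $O_p(n^{-1/8})$ in case (1.2) and $O_p(n^{-1/10})$ in case (1.3).*

**REMARK 1.4.** The first variance is printed in van Es (1992) with the factor $\alpha_0^{-5/2}\alpha_1^{5/2}$. A change of scale shows that this cannot be right. Multiplying the observations by $\theta>0$ multiplies all three bandwidths by $\theta$, so it must multiply the limit variance by $\theta^2$. It multiplies $\alpha_1$ by $\theta^{-2}$, and both $\sigma^2$ and $\sigma_1^2$ by $\theta^{-1}$. Thus the printed variance is multiplied by $\theta^{-6}$, and the one above by $\theta^2$. The slip is in the first line of his Lemma 2.1: the second derivative of $\alpha_0/(nh)+\alpha_1h$ at its minimum is $2\alpha_0^{-1/2}\alpha_1^{3/2}n^{1/2}$. The other two cases are unaffected.

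**REMARK 1.5.** Van Es, following Hall and Marron (1987), writes each bandwidth difference as a ratio of first and second derivatives of $\mathrm{LS}_n$. Such ratios are also the starting point of later work, for example Bhattacharya and Hart (2016). His argument needs four ingredients:

1. prior knowledge that the random bandwidths are asymptotically equivalent to $h_n^*$;
2. an expansion of $\mathrm{LS}_n''$ at a random point;
3. a justification for replacing $h_n^*$ by $H_n^*$ inside a $U$-statistic;
4. a central limit theorem at a deterministic bandwidth.

He gives the proof in outline, omitting the second ingredient and referring to the techniques of Hall and Marron for the third.

We dispense with the first three. We differentiate the random part of each criterion only once, and we estimate its derivative only in mean, at deterministic bandwidths. The key observation is that, on a logarithmic bandwidth scale, a single weight $v$ bounds the random slope from above and the deterministic drift from below; see (2.3) and (2.4). One integration then gives both consistency and the rate. We prove the fourth ingredient from the ordinary martingale central limit theorem.

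**REMARK 1.6.** The remaining tools are known. The local quadratic picture of cross-validation goes back to Hall and Marron (1987); see also the discussion in Maillard (2021). Completing the square is a standard device for $M$-estimators, and (2.5) takes the place of the usual decomposition into shells [van der Vaart (1998), Theorems 5.23 and 5.52]. Bias expansions like Lemma 2.3 are due to van Eeden (1985), Cline and Hart (1991) and van Es (1991). Proposition 2.4 is essentially a case of van Es's Proposition 2.3, which he deduces from Jammalamadaka and Janson (1986). Our proof of it follows the martingale method of Hall (1984).

## 2. Proofs.

Fix the case $j$, and write $h_*=h_n^*$ and $\partial=h\,d/dh$. Positive constants $c$ and $C$ may change from line to line, but never depend on $n$ or $h$. Up to additive constants, the two random criteria are $\mathrm{MISE}_n+Z_1$ and $\mathrm{MISE}_n+Z_2$, where

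$$Z_1=\mathrm{LS}_n-E\,\mathrm{LS}_n,\qquad Z_2=\mathrm{ISE}_n-\mathrm{MISE}_n.$$

We state one lemma for the deterministic part and one for the random parts, deduce the theorem, and then prove the lemmas. Conditions F and K are assumed throughout.

**LEMMA 2.1.** *For each $\eta>0$, $\mathrm{MISE}_n(h)$ is bounded away from 0, uniformly in $n$ and $h\ge\eta$. As $h\to0$,*

$$\partial^2\mathrm{MISE}_n(h)=\frac{\alpha_0+o(1)}{nh}+(p\alpha_j+o(1))h^p,\tag{2.1}$$

*where the $o(1)$ terms do not depend on $n$. For large $n$ there is a unique minimizer $h_*$. It satisfies $nh_*^{p+1}\to\alpha_0/\alpha_j$ and $\mathrm{MISE}_n(h_*)\to0$.*

**LEMMA 2.2.** *For $i=1,2$ there is a process $W_i$ such that, almost surely, $Z_i(h')-Z_i(h)=\int_h^{h'}W_i(t)\,dt/t$ for all $h,h'>0$, and the following hold.*

(i) *For all $n\ge2$ and $h>0$,*

$$E|W_i(h)|\le Cn^{-1}h^{-1/2}+Cn^{-1/2}\min(h^{p/2},h^{-1/2}).$$

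(ii) *For every deterministic sequence $r_n\to1$,*

$$nh_*^{1/2}E|W_i(r_nh_*)-W_i(h_*)|\to0.$$

(iii) *We have*

$$\tfrac12nh_*^{1/2}W_1(h_*)\to_{\mathscr D}N\big(0,\,2\sigma^2(M)+\sigma_j^2(2M)\big),$$

$$\tfrac12nh_*^{1/2}(W_1-W_2)(h_*)\to_{\mathscr D}N\big(0,\,2\sigma^2(L)+\sigma_j^2(L)\big).$$

**PROOF OF THEOREM 1.2.** Fix $i\in\{1,2\}$. Put $\varepsilon=h_*^{1/2}$ and parametrize all bandwidths by $h(s)=h_*e^{\varepsilon s}$, $s\in\mathbb R$. We have to minimize $\mu+z$, where

$$\mu(s)=n\{\mathrm{MISE}_n(h(s))-\mathrm{MISE}_n(h_*)\},\qquad z(s)=n\{Z_i(h(s))-Z_i(h_*)\}.$$

We have $\mu(0)=\mu'(0)=0$ and $z(s)=\int_0^sz'(u)\,du$, with

$$\mu''(s)=nh_*\,\partial^2\mathrm{MISE}_n(h(s)),\qquad z'(s):=n\varepsilon W_i(h(s)).\tag{2.2}$$

*Localization.* Let $v(s)=\max(e^{-\varepsilon s/2},e^{p\varepsilon s/2})$. This weight increases with $|s|$ on each half-line, and $v(s/2)^2=v(s)$. Since $nh_*^{p+1}$ has a finite positive limit, Lemma 2.2(i) gives, for large $n$,

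$$E|z'(s)|\le Cv(s),\qquad s\in\mathbb R.\tag{2.3}$$

Likewise, by (2.1), there is a fixed $\eta>0$ such that $\mu''(s)\ge cv(s)^2$ whenever $h(s)\le\eta$. For such $s$, keeping only $t\ge\frac12$ in Taylor's formula gives

$$\mu(s)=s^2\int_0^1(1-t)\mu''(ts)\,dt\ge cs^2v(s).\tag{2.4}$$

Let $a>0$. Suppose that $\mu(s)+z(s)\le0$ for some $s$ with $|s|\ge a$ and $h(s)\le\eta$. For $u$ between 0 and $s$ we have $s^2v(s)\ge\max(a^2,u^2)v(u)$. Hence

$$c\le\frac{|z(s)|}{s^2v(s)}\le\int_{-\infty}^\infty\frac{|z'(u)|}{\max(a^2,u^2)\,v(u)}\,du.\tag{2.5}$$

The right side does not depend on $s$, and by (2.3) its mean is at most $4C/a$. By Markov's inequality, such an $s$ exists with probability at most $C/a$.

On the remaining range $h>\eta$, Lemma 2.1 gives $\mathrm{MISE}_n(h)-\mathrm{MISE}_n(h_*)\ge c$ for large $n$, whereas

$$E\sup_{h\ge h_*}|Z_i(h)-Z_i(h_*)|\le\int_{h_*}^\infty E|W_i(t)|\,\frac{dt}t\le C\big(n^{-1}h_*^{-1/2}+n^{-1/2}\big)\to0.$$

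Thus, with probability at least $1-C/a-o(1)$, the continuous function $\mu+z$ is positive for all $|s|\ge a$. It vanishes at 0. Therefore a global minimizer $S$ exists with probability tending to 1, and any choice satisfies $S=O_p(1)$.

*Quadratic approximation.* Put $\kappa=(p+1)\alpha_0$. By (2.1) and (2.2), $\mu''\to\kappa$ uniformly on $[-a,a]$. By Lemma 2.2(ii), (2.3) and dominated convergence,

$$E\sup_{|s|\le a}|z(s)-sz'(0)|\le\int_{-a}^aE|z'(u)-z'(0)|\,du\to0.$$

So $\mu(s)+z(s)=\frac12\kappa s^2+sz'(0)+o_p(1)$, uniformly on bounded sets. The parabola is minimized at $S_0=-z'(0)/\kappa$, which is $O_p(1)$ by (2.3). Consequently

$$0\ge(\mu+z)(S)-(\mu+z)(S_0)=\tfrac12\kappa(S-S_0)^2+o_p(1),$$

and $S=S_0+o_p(1)$. Now $h(S)-h_*=h_*^{3/2}(S+o_p(1))$. Taking $i=1$ and $i=2$, we obtain

$$h_*^{-3/2}(H_n-h_*)=-\kappa^{-1}nh_*^{1/2}W_1(h_*)+o_p(1),$$

$$h_*^{-3/2}(H_n^*-h_*)=-\kappa^{-1}nh_*^{1/2}W_2(h_*)+o_p(1).$$

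Apply Lemma 2.2(iii) to the first line and to the difference of the two lines. With the normalization $n^{3/(2p+2)}$, the variances in that lemma are multiplied by

$$\frac{4}{(p+1)^2\alpha_0^2}\Big(\frac{\alpha_0}{\alpha_j}\Big)^{3/(p+1)}.$$

For $p=1,3,4$ these are the factors in the theorem. □

Both lemmas use the following expansion of the bias.

**LEMMA 2.3.** *For $G\in\mathcal G$ and $h\le1$, we have $\|b^G(\cdot,h)\|^2\le C\|G\|^2h^p$, with $C$ independent of $G$. For fixed $G$, as $h\to0$,*

$$h^{-p}\|b^K(\cdot,h)\|^2\to\frac{\alpha_j}p,\qquad h^{-p}\operatorname{var}b^G(X,h)\to\frac{\alpha_j}{\alpha_0}\sigma_j^2(G).$$

**PROOF.** Take the right-continuous version of $f$. For $h\le1$, all the functions $b^G(\cdot,h)$ vanish outside one bounded interval.

If $j=3$, then $f'$ is Lipschitz. Since $G$ is even,

$$b^G(x,h)=\int G(u)\{f(x-hu)-f(x)+huf'(x)\}\,du.$$

Thus $h^{-2}b^G(x,h)$ is bounded by $C\|G\|$ and tends to $\frac12f''(x)\int u^2G(u)\,du$ for $x\notin D$. The assertions follow by dominated convergence.

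If $j=1$ or $2$, put $m=j-1$, so that $p=2m+1$. Write

$$f(x)=\sum_{d\in D}\delta^{(m)}(d)(x-d)^m1\{x\ge d\}+f_0(x).$$

Then $f_0$ is Lipschitz if $m=0$, and has a Lipschitz derivative if $m=1$. Insert this into the definition of $b^G$ and use $\int uG(u)\,du=0$. Uniformly in $x$, we get

$$b^G(x,h)=h^m\sum_{d\in D}\delta^{(m)}(d)\,b_m^G\Big(\frac{x-d}h\Big)+O(\|G\|h^{m+1}).$$

The function $|b_m^G|$ is even, is bounded by $C\|G\|$ and vanishes outside $[-3,3]$. This gives the norm bound, and also $Eb^G(X,h)=O(h^{m+1})=o(h^{p/2})$. For small $h$ the terms of the sum have disjoint supports, and the remainder has norm $o(h^{p/2})$. Substituting $x=d+ht$, we find for $\varphi=1$ and for $\varphi=f$ that

$$h^{-p}\int b^G(x,h)^2\varphi(x)\,dx\to\int_0^\infty b_m^G(t)^2\,dt\sum_{d\in D}\delta^{(m)}(d)^2\big(\varphi(d-)+\varphi(d+)\big).$$

These are the two limits. □

**PROOF OF LEMMA 2.1.** Let $R(y)=\int f(x)f(x+y)\,dx$, the density of $X_1-X_2$. It is even, continuous and compactly supported. Splitting the error into variance and squared bias gives

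$$\mathrm{MISE}_n(h)=\frac{\alpha_0}{nh}-\frac{\Gamma(h)}n+B(h)\ \ge\ B(h),\tag{2.6}$$

where

$$\Gamma(h)=\int(K*K)(u)R(hu)\,du,$$

$$B(h)=\|b^K(\cdot,h)\|^2=\Gamma(h)-2\int K(u)R(hu)\,du+R(0).$$

The function $B$ is continuous and tends to $R(0)>0$ as $h\to\infty$. It is positive for $h>0$, since the distribution with density $K_h*f$ has a larger variance than that with density $f$. This proves the first assertion.

Next we show that $R$ is smooth to the right of 0. Put $m=j-1\in\{0,1,2\}$. The function $f^{(m)}$ is also the $m$th distributional derivative of $f$, so

$$R^{(2m)}(y)=(-1)^m\int f^{(m)}(x)f^{(m)}(x+y)\,dx.$$

Enlarge $D$ so that its extreme points enclose the support of $f$, and let $2\eta$ be less than the smallest gap in $D$. For $0\le y\le2\eta$, split the integral at the points $d-y$ and $d$, $d\in D$. Each nonzero piece has endpoints affine in $y$. By Condition F, its integrand is $\varphi_1(x)\varphi_2(x+y)$ for fixed $\varphi_1,\varphi_2\in C^{2-m}(\mathbb R)$. An affine change of variable to $[0,1]$ shows that the piece is $C^{2-m}$ in $y$.

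Hence $R\in C^{m+2}[0,2\eta]$, with one-sided derivatives at the endpoints. Since $R$ is even, $\Gamma$ and $B$ belong to $C^{m+2}[0,\eta]$. Note that $m+2=\max(p,2)$.

By Lemma 2.3, the Taylor polynomial of $B$ of degree $p$ at 0 is $\alpha_jh^p/p$. The smoothness just proved allows us to differentiate this expansion:

$$hB'(h)=\alpha_jh^p+o(h^p),\qquad h^2B''(h)=(p-1)\alpha_jh^p+o(h^p).$$

For $p=1$, the second formula holds because $B''$ is bounded. Also $\partial\Gamma$ and $\partial^2\Gamma$ are $O(h)$. Now (2.6) gives (2.1), together with

$$\partial\,\mathrm{MISE}_n(h)=-\frac{\alpha_0+o(1)}{nh}+(\alpha_j+o(1))h^p.\tag{2.7}$$

Finally, $\mathrm{MISE}_n$ is continuous and tends to infinity as $h\to0$, and $\mathrm{MISE}_n(n^{-1/2})\to0$. By the first assertion, minimizers therefore exist for large $n$ and tend to 0, as does the minimum value. Uniqueness follows from (2.1), which gives strict convexity in $\log h$ for small $h$. Setting (2.7) equal to 0 gives $nh_*^{p+1}\to\alpha_0/\alpha_j$. □

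**PROOF OF LEMMA 2.2.** For an even integrable function $\varphi$, put $g=\varphi*f$ and

$$w_\varphi(x,y)=\varphi(x-y)-g(x)-g(y)+Eg(X).$$

Define three statistics, each linear in $\varphi$:

$$U(\varphi)=\frac1{n(n-1)}\sum_{i\ne k}\varphi(X_i-X_k),\qquad Q(\varphi)=\frac1{n(n-1)}\sum_{i\ne k}w_\varphi(X_i,X_k),$$

$$A(\varphi)=\frac1n\sum_{i=1}^n\{g(X_i)-Eg(X)\}.$$

Then $U-EU=Q+2A$, which is Hoeffding's decomposition. Since $Ew_\varphi(x,X)=0$, the variables $w_\varphi(X_i,X_k)$, $i<k$, are centered and uncorrelated. Their second moments are at most $E\varphi(X_1-X_2)^2\le C\|\varphi\|^2$. Therefore

$$EQ(G_h)^2\le C\|G\|^2n^{-2}h^{-1},\qquad G\in\mathcal G.\tag{2.8}$$

If also $\int G=0$, then $G_h*f=b^G(\cdot,h)$. Use Lemma 2.3 for $h\le1$, and $|G_h*f|\le\|G_h\|\,\|f\|$ for $h>1$, to get

$$EA(G_h)^2\le C\|G\|^2n^{-1}\min(h^p,h^{-1}).\tag{2.9}$$

From $\|f_{nh}\|^2=\alpha_0/(nh)+(1-n^{-1})U((K*K)_h)$ we obtain

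$$Z_1(h)=(Q+2A)\big((1-n^{-1})(K*K)_h-2K_h\big),$$

$$Z_1(h)-Z_2(h)=-2(Q+A)(K_h).$$

The function $\Phi(x)=xK(x)$ is everywhere differentiable with integrable derivative $L$, so it is absolutely continuous [Rudin (1987), Theorem 7.21]. In particular, $L$, $K*L$ and $M$ have integral 0. Moreover, $x(K*K)(x)=2(K*\Phi)(x)$ is absolutely continuous with derivative $2K*L$. It follows that, for $x\ne0$, the functions $K_h(x)$ and $(K*K)_h(x)$ are locally absolutely continuous in $h$, with

$$\partial K_h=-L_h,\qquad\partial(K*K)_h=-2(K*L)_h.$$

The observations are almost surely distinct and $f$ is bounded. Fubini's theorem therefore gives the required integral representation, with

$$W_1(h)=2(Q+2A)\big(M_h+n^{-1}(K*L)_h\big),\qquad W_1(h)-W_2(h)=2(Q+A)(L_h).\tag{2.10}$$

Part (i) now follows from (2.8) and (2.9). For part (ii), note that $G_{rh}-G_h=(G_r-G)_h$. The same two bounds show that the quantity in (ii) is eventually at most

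$$C\big(\|L_{r_n}-L\|+\|(K*L)_{r_n}-K*L\|\big).$$

This tends to 0 because dilation is continuous in $L^2$. In part (iii), the same bounds make the term $n^{-1}(K*L)_h$ in (2.10) negligible. It remains to apply the next proposition with $(G,\lambda)=(M,2)$ and $(G,\lambda)=(L,1)$. □

**PROPOSITION 2.4.** *Let $G\in\mathcal G$ have integral 0, let $\lambda$ be real, and put $h=h_*$. Then*

$$nh^{1/2}(Q+\lambda A)(G_h)\to_{\mathscr D}N(0,\tau^2),\qquad\tau^2=2\sigma^2(G)+\sigma_j^2(\lambda G).$$

**PROOF.** We use the martingale central limit theorem in the following form [a consequence of Hall and Heyde (1980), Corollary 3.1]. For each $n$, let $Y_1,\dots,Y_n$ be martingale differences for the filtration generated by $X_1,X_2,\dots$, with conditional variances $V_1,\dots,V_n$. If $\sum EY_k^4\to0$ and $\sum V_k\to\tau^2$ in probability, then $\sum Y_k\to_{\mathscr D}N(0,\tau^2)$.

Let $\tilde G=G\,1\{|G|\le h^{-1/2}\}$. Since $\|G-\tilde G\|\to0$, (2.8) allows us to replace $Q(G_h)$ by $Q(\tilde G_h)$. The statistic then equals $\sum Y_k$, with the martingale differences

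$$Y_k=\gamma(X_k)+\sum_{i<k}\omega(X_i,X_k),$$

where

$$\gamma(x)=\lambda h^{1/2}\{b^G(x,h)-Eb^G(X,h)\},\qquad\omega=\frac{2h^{1/2}}{n-1}\,w_{\tilde G_h}.$$

Constants may now depend on $G$ and $\lambda$. Because $f$ is bounded, $|\gamma|\le Ch^{1/2}$ and $w_{\tilde G_h}(x,y)=\tilde G_h(x-y)+O(1)$ uniformly. Thus, for all $x$,

$$|\omega|\le\frac C{nh},\qquad E|\omega(x,X)|\le\frac{Ch^{1/2}}n,\qquad E\omega(x,X)^2\le\frac C{n^2}.\tag{2.11}$$

Lemma 2.3 and $nh^{p+1}\to\alpha_0/\alpha_j$ give $nE\gamma(X)^2\to\sigma_j^2(\lambda G)$. Also

$$hE\tilde G_h(X_1-X_2)^2=\int\tilde G(u)^2R(hu)\,du\to\sigma^2(G).$$

Hence

$$E\sum_kV_k=nE\gamma(X)^2+\binom n2E\omega(X_1,X_2)^2\to\tau^2.$$

Given $X_k$, the terms $\omega(X_i,X_k)$, $i<k$, are independent and centered. By (2.11),

$$\sum_kEY_k^4\le Cn\Big\{E\gamma(X)^4+nE\omega(X_1,X_2)^4+n^2\sup_x\big(E\omega(x,X)^2\big)^2\Big\}\le C\Big(h+\frac1{(nh)^2}+\frac1n\Big)\to0.$$

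It remains to show that $\operatorname{var}\sum V_k\to0$. Put $T\varphi(x)=E\,\omega(x,X)\varphi(X)$ and $\psi(x,y)=E\,\omega(x,X)\omega(y,X)$. Then

$$V_k=E\gamma(X)^2+2\sum_{i<k}T\gamma(X_i)+\sum_{i<k}\psi(X_i,X_i)+2\sum_{i<l<k}\psi(X_i,X_l).$$

By the Cauchy–Schwarz inequality, $(T\varphi(x))^2\le E|\omega(x,X)|\cdot E\{|\omega(x,X)|\varphi(X)^2\}$. The symmetry of $\omega$ and (2.11) then give

$$E(T\varphi(X))^2\le Chn^{-2}E\varphi(X)^2.$$

Taking $\varphi=\gamma$ and $\varphi=\omega(y,\cdot)$, we get $E(T\gamma(X))^2\le Chn^{-3}$ and $E\psi(X_1,X_2)^2\le Chn^{-4}$. Furthermore, $0\le\psi(x,x)\le Cn^{-2}$.

Within each of the three sums in $V_k$ the terms are uncorrelated; for the last sum this holds because $E\psi(x,X)=0$. Therefore $\operatorname{var}V_k\le Cn^{-2}(h+n^{-1})$, and

$$\operatorname{var}\sum_kV_k\le n\sum_k\operatorname{var}V_k\le C(h+n^{-1})\to0.\qquad\square$$
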